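\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[colorlinks=true,linkcolor=black,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\ee}{\mathfrak e}
\newcommand{\ww}{\mathfrak w}
\newcommand{\hL}{\hat L}
\newcommand{\eps}{\varepsilon}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\plog}{\operatorname{polylog}(d)}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\avg}[1]{\langle #1\rangle}
\newcommand{\good}{\mathbf 1_{\rm good}}

\title{Why Wider Networks Generalize Better:\\
A Sharp Norm Bound and an Inverse Width Law\\ for Two Layer ReLU Networks}
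\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The test error of a neural network keeps falling with its width after the training set has been fit. We prove this for minimum norm two layer ReLU networks with both layers optimized, and show that the norm accounts for it. The setting is $m$ Gaussian inputs in dimension $d$, with $d\ll m\ll d^2$, and noisy labels that depend arbitrarily on a low dimensional projection. First, every network $f$, of any width, satisfies
$\sqrt{\text{test loss}}\le\sqrt{\text{training loss}}+\ee\,\norm f\sqrt{d/m}+o(1)$,
where $\norm f$ is the path norm and $\ee=\sqrt2\,\Gamma(3/4)/\Gamma(1/4)\approx0.478$. This constant is optimal. Second, for a target of moderate norm, the network of least norm among those with $h$ units and a given small training loss has excess test loss $\Theta(m/(hd))$, whenever the over-parametrization ratio $hd/m$ is a large constant. The bound gives this excess up to a constant factor.
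\end{abstract}

\section{Introduction}

Networks used in practice have far more parameters than they need to fit their training data. Adding further units usually lowers the test error, although the training error no longer changes \cite{NTS15a,NLBLS}. This is already so with one hidden layer.

Neyshabur, Li, Bhojanapalli, LeCun and Srebro \cite{NLBLS} proposed an explanation: a wider network can fit the same data with smaller weights, and the size of the weights controls generalization. They proved a bound for two layer ReLU networks in terms of unit-wise norms and observed that it decreases with the width. The bound is numerically vacuous, however, and the decrease of a loose upper bound implies nothing about the error itself. The difficulty is greatest with noisy labels. Fitting the noise forces a norm at which Rademacher bounds are of constant order, so a bound can detect the effect of width only if its leading constant is exactly right. It has been doubted whether uniform convergence can explain such networks at all \cite{NK19}.

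The dependence of the test error on the width is understood when the model is linear in its trained parameters, as with random features \cite{MM22} and tangent features \cite{MZ22}. For fully trained networks, experiments and expansions around infinite width suggest a power law \cite{Geiger,Bahri}. Theorems on overfitting in nonlinear two layer networks mostly concern univariate inputs \cite{JVS,KYS} or a dimension at least as large as the sample size \cite{FVBS,KYS,KGMMN}, and they do not show an error that improves with width.

We show that the explanation by norms is quantitatively correct for Gaussian inputs when $d\ll m\ll d^2$. The standard benchmarks lie in this range of sample sizes: $m\approx d^{1.35}$ for CIFAR-10 and $m\approx d^{1.65}$ for MNIST.

\medskip\noindent\textbf{Contributions:}
\begin{itemize}
\item We prove a norm based generalization bound that holds simultaneously for all two layer ReLU networks (Theorem~\ref{thm:bound}) and is attained, including its constant (Theorem~\ref{thm:attain}).
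\item We show that width is necessary. Any network of moderate norm with $h$ units that fits noisy labels has excess test loss $\Omega(m/(hd))$ (Theorem~\ref{thm:narrow}).
\item We deduce that, at a fixed small training loss, both the excess norm and the excess test loss of the minimum norm network are $\Theta(m/(hd))$ (Theorem~\ref{thm:law}).
\end{itemize}

\subsection{Preliminaries}

A network of width $h$ and its path norm are
\[
f(x)=\sum_{j=1}^h v_j\,[u_j\cdot(x,1)]_+,\qquad \norm f=\sum_{j=1}^h|v_j|\,|u_j|,
\]
where $x\in\R^d$, $u_j\in\R^{d+1}$ and $|\cdot|$ is the Euclidean norm. In the terms of \cite{NLBLS}, $\norm f$ is the sum over units of impact times capacity, with reference matrix zero. After the best rescaling of the units it equals the weight decay penalty $\frac12\sum_j(v_j^2+|u_j|^2)$.

Labels lie in $[-1,1]$, and at test time the output is projected onto this interval by the map $\clip$. Let $\Delta(t,y)$ be the distance from $t$ to $\clip^{-1}(y)$. It equals $|y-t|$ when $|y|<1$, and the hinge loss $[1-yt]_+$ when $y=\pm1$. Given $m$ i.i.d.\ examples, put
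\[
L(f)=\E\,(y-\clip f(x))^2,\qquad \hL(f)=\frac1m\sum_{i=1}^m\Delta(f(x_i),y_i)^2 .
\]
For binary labels, $L(f)$ bounds the classification error. All four theorems also hold when $\hL$ is the ordinary mean squared error, because that is larger and Theorem~\ref{thm:attain} is proved for it. We write
\[
f^*(x)=\E[y\mid x],\qquad \sigma^2=L(f^*),\qquad M=\sqrt{m/d},
\]
so that $\sigma^2\le1$ is the Bayes risk, and
\begin{equation}\label{eq:e}
\ee=\frac1{\sqrt{2\pi}}\int_0^1(1-q^2)^{-1/4}\,dq=\frac{\sqrt2\,\Gamma(3/4)}{\Gamma(1/4)}=0.4779\ldots
\end{equation}
All limits are as $d\to\infty$, and ``w.h.p.'' means with probability tending to one. The data distribution may change with $d$. We always assume (A1), and use (A2) and (A3) where stated.
\begin{itemize}
\item[(A1)] For a fixed $c_0>0$ we have $d^{1+c_0}\le m\le d^{2-c_0}$ and $x\sim N(0,I_d)$. The law of $y$ given $x$ depends only on the projection of $x$ onto a subspace $V_0$ of dimension at most $d^{1-c_0}$.
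\item[(A2)] There are networks $f^\circ$ with $\norm{f^\circ}=o(M)$ and $\E(f^\circ-f^*)^2\to0$.
\item[(A3)] $\Var(y\mid x)\ge\sigma_0^2$ almost surely, for a fixed $\sigma_0>0$.
\end{itemize}
By universal approximation, (A2) holds whenever $f^*$ is a fixed measurable function of a fixed number of orthonormal projections of $x$.

\section{Generalization of Two Layer ReLU Networks}

\subsection{Generalization Bound}

\begin{theorem}\label{thm:bound}
For every fixed $\eps>0$, w.h.p.\ every network $f$, of any width, satisfies
\[
\sqrt{L(f)}\le\sqrt{\hL(f)}+\ee\,\norm f\sqrt{\frac dm}+\eps .
\]
\end{theorem}

The proof is in Appendix~\ref{app}. Its starting point is that a network of norm $O(M)$ is close to one with $O(M^2)$ small units, and $M^2\ll d$. Remove the few directions that many of these units share. Conditionally on the projection of $x$ onto those directions, the output is nearly Gaussian. Moreover, up to a rotation of the remaining directions, the network can be described with $o(m)$ bits. It therefore suffices to treat one orbit of rotations at a time.

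On an orbit we replace the outputs by Gaussian processes, whose covariance differs from example to example. We then apply Gordon's inequality with a dual variable constrained to allow for these differences. What remains is a Gaussian width, which splits over the hidden units. Each unit contributes the ground state energy of a spherical spin glass, and for the ReLU this energy is the integral \eqref{eq:e}.

\subsection{Comparison with Existing Results}

\begin{table}[h]
\centering\small
\begin{tabular}{|l|l|l|}\hline
Reference & Form of the bound & Value at the best fit of noisy labels\\\hline
\cite{Bartlett98,NTS15b,NLBLS} & $L\le\hL+C\norm f/M$ & order $\sigma$\\\hline
\cite{SST} & $\sqrt L\le\sqrt{\hL}+\operatorname{polylog}(m)\norm f/M$ & $\sigma^2\operatorname{polylog}(m)$\\\hline
Theorem~\ref{thm:bound} & $\sqrt L\le\sqrt{\hL}+\ee\norm f/M$ & $\sigma^2$, which is the true value\\\hline
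\end{tabular}
\caption{\small Bounds for bounded losses, without lower order terms. The last column evaluates them as $\hL\to0$ and $\norm f/M\to\sigma/\ee$, the least norm at which this can happen.}
\label{tab}
\end{table}

The earlier bounds in Table~\ref{tab} are distribution free and non-asymptotic, and ours is neither. On the other hand, they cannot certify a loss close to $\sigma^2$ for a network that fits the noise. For example, with zero reference matrix the complexity term of \cite{NLBLS} is then at least $20\sigma$. It exceeds one when a tenth of a percent of binary labels are flipped. See \cite{LeiXie} for recent refinements with a nonzero reference matrix.

Bounds of the form in Theorem~\ref{thm:bound} with a sharp constant were proved by Koehler, Zhou, Sutherland and Srebro \cite{KZSS,ZKSS} for linear predictors on Gaussian features. They were extended in \cite{ZDKS} to other losses and to networks whose units share one weight vector. Our use of Gordon's inequality comes from these papers. It does not apply directly here, because the outputs of general networks are not jointly Gaussian. Bubeck, Eldan, Lee and Mikulincer \cite{BELM} determined the norm needed to fit noise up to logarithmic factors. Theorems~\ref{thm:bound} and~\ref{thm:attain} determine it up to a factor $1+o(1)$, at any fixed training loss strictly between $0$ and $\sigma^2$.

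Several other tools are borrowed. Replacing features by Gaussian ones, one example at a time, is the method of \cite{HuLu,MS22}, and a conditional form of Gaussian equivalence appears in \cite{Dandi}. We carry out the replacement with Stein kernels \cite{Chatterjee,NPV}. Links between capacity and spin glass ground states were drawn in \cite{Abbara}, and \cite{MU} analyzes two layer networks through a Gaussian surrogate by physics methods. Our construction uses Subag's Hessian ascent \cite{Subag} and Gaussian conditioning as in \cite{Bolthausen}.

\section{Lower Bounds}

We first show that Theorem~\ref{thm:bound} is attained, up to an error inversely proportional to the width.

\begin{theorem}\label{thm:attain}
Assume (A2) and fix $K\ge200$. W.h.p., for every $t\in[e^{-K/100},\sigma]$ there is a network $f$ of width at most $Km/d$, with mean squared training error at most $t^2$, such that
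\[
t+\ee\,\norm f\sqrt{\frac dm}\le\sigma+\frac{161}K .
\]
\end{theorem}

Every predictor has $\sqrt{L(f)}\ge\sigma$, and $K$ is arbitrary. Hence no constant smaller than $\ee$ is possible in Theorem~\ref{thm:bound}.

The next result shows that an error of order $1/K$ cannot be avoided. It applies to all networks of moderate norm, however they were trained.

\begin{theorem}\label{thm:narrow}
Assume (A3) and fix $R\ge1$. There is $c=c(\sigma_0,R)>0$ such that the following holds w.h.p.\ for each fixed $K\ge1$. Every network of width at most $Km/d$ with $\norm f\le R\sqrt{m/d}$ and $\hL(f)\le\sigma_0^2/4$ has
\[
L(f)\ge\sigma^2+\frac cK .
\]
\end{theorem}

\paragraph{Comparison with existing results.}
For ridgeless regression on $p$ fixed features, the excess risk is at least of order $m/p$ \cite{Holzmuller}. Theorem~\ref{thm:narrow} is a counterpart with learned features and $p=hd$. Its proof counts networks in a way related to the law of robustness \cite{BS}, which bounds the Lipschitz constant of an interpolant from below. Here the conclusion concerns the test loss, and no logarithm is lost.

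\section{Generalization as a Function of $h$}

Let $\hat f_{h,t}$ be any network of least norm among those of width at most $h$ with $\hL\le t^2$. Every global minimizer of the training loss with weight decay is of this form. Holding $t$ fixed while $h$ varies matches the experiments of \cite{NLBLS}, where every network is trained to the same small loss.

\begin{theorem}\label{thm:law}
Assume (A2) and (A3). There is $c=c(\sigma_0)>0$ such that for each fixed $K\ge200$ and $h=\lfloor Km/d\rfloor$, w.h.p., for all $t\in[e^{-K/100},\sigma_0/2]$ the network $\hat f_{h,t}$ exists and
\[
\sigma+\frac cK\;\le\;\sqrt{L(\hat f_{h,t})}\;\le\;t+\ee\,\norm{\hat f_{h,t}}\sqrt{\frac dm}+o(1)\;\le\;\sigma+\frac{162}K .
\]
In particular, with implied constants depending only on $\sigma_0$,
\[
L(\hat f_{h,t})-\sigma^2=\Theta\Big(\frac m{hd}\Big),\qquad
\norm{\hat f_{h,t}}=\frac1\ee\sqrt{\frac md}\,\Big(\sigma-t+\Theta\Big(\frac m{hd}\Big)\Big).
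\]
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:attain} the constraints are feasible, and the minimum is attained by compactness. The same theorem gives the last inequality and $\norm{\hat f_{h,t}}\le4M$. The middle inequality is Theorem~\ref{thm:bound}. The first follows from Theorem~\ref{thm:narrow} with $R=4$, since $\sqrt L+\sigma\le3$.
\end{proof}

Thus multiplying the width by a large enough constant strictly lowers both the norm and the test loss, at the same training loss. The proofs also show why. Fitting the noise takes total weight of order $\sqrt{m/d}$ at any width. When this weight is spread over $h$ units with orthogonal inputs, their contributions add coherently on the training points and incoherently on a new point. The variance on a new point is then of order $h\cdot(\sqrt{m/d}/h)^2=m/(hd)$.

\section{Discussion}

In our setting the path norm gives a uniform bound that is accurate enough to track the effect of width. The results have limits. They are asymptotic, with $hd/m$ held fixed in the width law, and they use Gaussian inputs and $m\ll d^2$ in an essential way. The two constants in Theorem~\ref{thm:law} do not match. Theorems~\ref{thm:bound} and~\ref{thm:narrow} cover exact interpolation, but Theorems~\ref{thm:attain} and~\ref{thm:law} need a positive training loss, which may be exponentially small in $hd/m$.

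We have also not shown that gradient descent finds networks of nearly minimal norm. By Theorem~\ref{thm:bound}, any guarantee on the norm and training loss that an algorithm reaches gives a guarantee on its test loss.

\appendix
\section{Proofs}\label{app}

We normalize units, so that $f(x)=\sum_ja_j[w_j\cdot x+b_j]_+$ with $|w_j|^2+b_j^2=1$ and $\norm f=\sum_j|a_j|$. The symbols $\gamma,\gamma_i,\dots$ denote independent standard normal variables. An isonormal process on a Hilbert space is a centered Gaussian process whose covariance is the inner product. We use Gaussian concentration, the Sudakov--Fernique and Dudley inequalities, symmetrization and contraction freely. We also use two published results.

\medskip\noindent\textbf{Gordon's inequality} \cite{Gordon}. \emph{Let $X_{\alpha\lambda}$ and $Y_{\alpha\lambda}$ be finite centered Gaussian arrays. Suppose $\E X_{\alpha\lambda}X_{\alpha'\lambda'}\ge\E Y_{\alpha\lambda}Y_{\alpha'\lambda'}$, with equality when $\alpha=\alpha'$. Then for any numbers $t_\lambda$, the variable $\min_\alpha\max_\lambda(t_\lambda-X_{\alpha\lambda})$ stochastically dominates $\min_\alpha\max_\lambda(t_\lambda-Y_{\alpha\lambda})$.} By approximation, $\lambda$ may range over a compact set if everything is continuous in $\lambda$.

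\medskip\noindent\textbf{Ground state formula} \cite{ChenSen}, see also \cite{JT}. \emph{Let $H$ be a centered Gaussian process on the unit sphere of $\R^d$ with covariance $\kappa(w\cdot w')$, where $\kappa(q)=\sum_{k=2}^Dc_k^2q^k$. Let $|g|=\sqrt d$ and $\theta\in\R$. Then}
\begin{equation}\label{eq:CS}
\lim_{d\to\infty}\frac1{\sqrt d}\,\E\max_w\big(H(w)+\theta\,g\cdot w\big)
=\inf_\phi\frac12\Big[\theta^2\phi(0)+\int_0^1\Big(\kappa''\phi+\frac1\phi\Big)dq\Big],
\end{equation}
\emph{where $\phi$ ranges over the continuous, positive, concave, nonincreasing functions on $[0,1]$.}

\subsection{The Capacity of One Unit}

Let $t,t'$ be standard normal with correlation $q$, and let $\Phi$ be the normal distribution function. Differentiating twice in $q$ gives
\begin{equation}\label{eq:kappa}
\Cov([t+b]_+,[t'+b]_+)=\Phi(b)^2q+\kappa_b(q),\qquad
\kappa_b''(q)=\frac{e^{-b^2/(1+q)}}{2\pi\sqrt{1-q^2}}\le\kappa_0''(q).
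\end{equation}
Here $\kappa_b$ collects the Hermite degrees $k\ge2$. Note that $\ee=\int_0^1\sqrt{\kappa_0''}\ge1/\sqrt{2\pi}$.

\begin{lemma}\label{lem:unit}
Let $H$ be a centered Gaussian process on the unit sphere of $\R^d$, and write $q=w\cdot w'$.

(a) Suppose its covariance is $\theta^2q+\kappa(q)$, where $\kappa(q)=\sum_{k\ge2}c_k^2q^k$ and $\kappa''\le r^2\kappa_0''$ on $[0,1)$. Then for all $u>0$, uniformly over such $\kappa$ and over bounded $\theta$ and $r$,
\[
\frac{\E\max H}{\sqrt d}\le\frac{\sqrt{2\pi}\,\theta^2+\ee r^2}{2u}+\frac{\ee u}2+o(1).
\]

(b) Suppose its covariance is $\kappa_0(q)$, and let $k_d=o(d)$. W.h.p., the maximum of $H$ over the unit sphere of every subspace of codimension at most $k_d$ is $(\ee+o(1))\sqrt d$.
\end{lemma}

\begin{proof}
(a) Since $1-q^k\le k(1-q)$, the Sudakov--Fernique inequality shows that a process with covariance $\sum_kc_k^2q^k$ has expected maximum at most $(d\sum_kkc_k^2)^{1/2}$. We have
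\[
\sum_{k>D}kc_k^2\le2\big(\kappa'(1)-\kappa'(1-1/D)\big)\le Cr^2D^{-1/2}.
\]
So the degrees above $D$ contribute at most $CrD^{-1/4}$ to the normalized expected maximum. The same inequality shows that this quantity is Lipschitz in $(\theta,c_2,\dots,c_D)$, uniformly in $d$. The convergence in \eqref{eq:CS} is therefore uniform over bounded coefficients.

The linear part of $H$ is $\theta\,g\cdot w$ for an independent standard Gaussian vector $g$, and $|g|/\sqrt d\to1$ in mean. So \eqref{eq:CS} applies. The function $(\kappa_0'')^{-1/2}=\sqrt{2\pi}(1-q^2)^{1/4}$ is concave and decreasing. Take $\phi=(\kappa_0'')^{-1/2}/u+\eps$, and let $\eps\to0$ and $D\to\infty$.

(b) The upper bound follows from (a), with $\theta=0$ and $r=u=1$, and concentration. The lower bound is Subag's argument \cite{Subag}, run inside the subspace. By the tail estimate, we may truncate $\kappa_0$ to a polynomial $\kappa$ of degree $D$ and prove the bound with $\int_0^1\sqrt{\kappa''}$ in place of $\ee$.

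Extend $H$ to the unit ball as $\sum_{k=2}^Dc_k\avg{g_k,w^{\otimes k}}$, with independent standard Gaussian tensors $g_k$. W.h.p.\ its third derivatives on the ball have norm at most $C_D\sqrt d$. For fixed $w$, the Hessian restricted to $w^\perp$ is $\sqrt{\kappa''(|w|^2)}$ times a GOE matrix with off-diagonal variance one. By the semicircle law and concentration of the spectral measure \cite{GZ}, it has $\delta d$ eigenvalues at least $(2\sqrt{\kappa''(|w|^2)}-\eps)\sqrt d$, except with probability $e^{-\delta d^2}$. Here $\delta=\delta(\eps,D)>0$.

Take a union bound over a net of size $e^{O(d)}$. It follows that w.h.p., for every $w$ in the ball, there is a subspace of dimension $\delta d$ whose unit vectors $v$ satisfy
\[
v^\top\nabla^2H(w)v\ge\big(2\sqrt{\kappa''(|w|^2)}-2\eps\big)\sqrt d .
\]
Given a subspace $U$ of codimension at most $k_d$, we can choose such a $v$ in $U\cap w^\perp$, with $v\cdot\nabla H(w)\ge0$. Start at $0$ and take $T$ steps $w\mapsto w+v/\sqrt T$. The path ends on the unit sphere of $U$. For $l=0,\dots,T-1$, step $l$ increases $H$ by at least $\sqrt d\,[(\sqrt{\kappa''(l/T)}-\eps)/T-C_DT^{-3/2}]$. Sum over $l$, and let $T\to\infty$ and $\eps\to0$.
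\end{proof}

\subsection{Replacing Networks by Gaussian Processes}

Let $n=\Theta(M^2)$, $\Lambda=\log^2d$ and $\eta=n^{-1/4}$, and fix a constant $A$. Call a function $F(x)=\sum_{j\le n}a_j[w_j\cdot x+b_j]_+$ of a standard Gaussian vector \emph{regular} if
\begin{equation}\label{eq:regular}
|a_j|\le\frac A{\sqrt n},\qquad\sum_jw_jw_j^\top\preceq\Lambda I,\qquad
\frac1n\sum_j\P\big(|w_j\cdot x+b_j|\le2\eta\big)\le\sqrt\eta .
\end{equation}
The units of $F$ need not be normalized.

\begin{lemma}\label{lem:gauss}
The following hold uniformly over regular functions.

(a) If $F$ has mean $\mu$ and variance $s^2$, then $\E\varphi(F)-\E\varphi(\mu+s\gamma)=o(1)$, uniformly over $1$-Lipschitz $\varphi$.

(b) Let $\mathcal T$ be a finite set with $\log|\mathcal T|=O(m\log d)$. For $i\le m$, let $(F_{i\alpha})_{\alpha\in\mathcal T}$ be regular functions with a common mean $\mu_i$. Let $(G_{i\alpha})_\alpha$ be centered Gaussian with the same covariance as $(F_{i\alpha})_\alpha$, independently over $i$. Let $\ell_i\ge0$ have an $O(1)$-Lipschitz derivative, with $\ell_i(\mu_i)=O(1)$. Then, for independent standard Gaussian $x_i$,
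\[
\E\min_\alpha\sum_i\ell_i(F_{i\alpha}(x_i))=\E\min_\alpha\sum_i\ell_i(\mu_i+G_{i\alpha})+o(m).
\]
\end{lemma}

\begin{proof}
\emph{Stein kernels.} Put $T_\rho\varphi(x)=\E\varphi(\rho x+\sqrt{1-\rho^2}\,x')$, with $x'$ an independent copy of $x$. For a finite family $(F_\alpha)$ define
\[
\tau_{\alpha\alpha'}(x)=\int_0^1\nabla F_\alpha(x)\cdot T_\rho\nabla F_{\alpha'}(x)\,d\rho,\qquad
\bar\tau_{\alpha\alpha'}=\tau_{\alpha\alpha'}-\E\tau_{\alpha\alpha'} .
\]
The identity $\Cov(\varphi,F)=\int_0^1\E[\nabla\varphi\cdot T_\rho\nabla F]\,d\rho$ gives $\E\tau_{\alpha\alpha'}=\Cov(F_\alpha,F_{\alpha'})$. Let $u_\alpha(t)=\mu+\sqrt t\,(F_\alpha-\mu)+\sqrt{1-t}\,G_\alpha$. The same identity and Gaussian integration by parts give, for smooth $\Psi$ whose derivatives grow at most polynomially,
\begin{equation}\label{eq:interp}
\frac d{dt}\E\Psi(u(t))=\frac12\sum_{\alpha,\alpha'}\E\big[\partial_\alpha\partial_{\alpha'}\Psi(u(t))\,\bar\tau_{\alpha\alpha'}\big].
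\end{equation}

\emph{Concentration of the kernels.} Let $\chi$ rise linearly from $0$ to $1$ on $[-\eta,\eta]$ and be constant outside. Put $D(x)=\sum_ja_j\chi(w_j\cdot x+b_j)w_j$. By \eqref{eq:regular}, $|\nabla F|$ and $|D|$ are at most $A\sqrt\Lambda$, and $D$ is $A\Lambda n^{-1/4}$-Lipschitz.

Let $\chi_0$ be a $1/\eta$-Lipschitz function between the indicators of $[-\eta,\eta]$ and $[-2\eta,2\eta]$, and put $\nu(x)=\frac1n\sum_j\chi_0(w_j\cdot x+b_j)$. Then $|\nabla F-D|^2\le A^2\Lambda\nu$. The function $\nu$ has mean at most $n^{-1/8}$ and is $\sqrt\Lambda\,n^{-1/4}$-Lipschitz. Hence $\nabla F-D$ has $L^p$ norm at most $\plog\,n^{-1/16}\sqrt p$ for all $p\ge2$.

The operator $T_\rho$ increases neither $L^p$ norms nor Lipschitz constants. So replacing both gradients in $\tau_{\alpha\alpha'}$ by the corresponding fields $D$ changes it by at most $\plog\,n^{-1/16}\sqrt p$ in $L^p$, and the result is $\plog\,n^{-1/4}$-Lipschitz. Since $n=\Omega(d^{c_0})$, for large $d$ we obtain
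\begin{equation}\label{eq:subg}
\E\exp(\bar\tau_{\alpha\alpha'}^2/\delta^2)\le2,\qquad\delta=n^{-1/17}.
\end{equation}
Part (a) follows from \eqref{eq:interp} after smoothing $\varphi$ at scale $\sqrt\delta$.

\emph{Part (b).} By mollification we may assume that the $\ell_i$ are smooth. Put $\beta=\log^2d$. Replacing $\min_\alpha(\cdot)$ by $-\beta^{-1}\log\sum_\alpha e^{-\beta(\cdot)}$ costs $o(m)$. Now exchange the examples one at a time, conditioning on all the others. It suffices to show that \eqref{eq:interp} is $o(1)$ for $\Psi(u)=\log\avg{e^{-\beta\ell(u_\alpha)}}$. Here $\avg\cdot$ averages over an arbitrary fixed distribution on $\mathcal T$.

Let $\avg\cdot_t$ average over independent $\alpha,\alpha'$ from this distribution tilted by $e^{-\beta\ell(u_\alpha(t))}$. As $\ell\ge0$ and $|\ell''|\le C$, we have $\ell'^2\le2C\ell$. By Cauchy--Schwarz, the absolute value of \eqref{eq:interp} is at most
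\[
C\beta^2\big(\E\avg{(1+\ell)^2}_t\big)^{1/2}\big(\E\avg{\bar\tau_{\alpha\alpha}^2+\bar\tau_{\alpha\alpha'}^2}_t\big)^{1/2}.
\]
The tilt is decreasing in $\ell$, so $\avg{(1+\ell)^2}_t\le\avg{(1+\ell)^2}$. This has expectation at most $\plog$, because $\ell(u)\le C(1+(u-\mu)^2)$ and $F_\alpha$ is $A\sqrt\Lambda$-Lipschitz.

The relative entropy of the tilted distribution is at most $-\log\avg{e^{-\beta\ell}}\le\beta\avg\ell$. By the Donsker--Varadhan inequality and \eqref{eq:subg},
\[
\E\avg{\bar\tau_{\alpha\alpha'}^2}_t\le\delta^2\big(2\beta\,\E\avg\ell+\log2\big),
\]
and the same holds for $\bar\tau_{\alpha\alpha}$. So \eqref{eq:interp} is at most $\delta\plog=o(1)$ in absolute value.
\end{proof}

\subsection{From the Generalization Gap to a Gaussian Width}

Fix $K,R\ge1$ and let $n=\lceil KM^2\rceil$. Let $\mathcal F_{K,R}$ be the set of networks with $n$ normalized units and $|a_j|\le RM/n$. Its members satisfy $\norm f\le RM$ and $|a_j|\le R/\sqrt n$.

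A \emph{template} is a pair $(V,f)$, with $f\in\mathcal F_{K,R}$ and a subspace $V\supseteq V_0$, such that
\[
\dim V\le\dim V_0+n/\Lambda,\qquad\sum_jw_j^\perp(w_j^\perp)^\top\preceq\Lambda I .
\]
Here $w^\perp$ is the projection of $w$ onto $V^\perp$. Every $f\in\mathcal F_{K,R}$ is part of a template: add to $V_0$ the eigenvectors of $\sum_jw_jw_j^\top$ with eigenvalue above $\Lambda$.

Write $x=z+x^\perp$ with $z\in V$. By (A1), $x^\perp$ is independent of $(z,y)$. The \emph{orbit} of the template consists of the networks $f_O(x)=f(z+Ox^\perp)$, where $O$ is an orthogonal map of $V^\perp$. The joint law of $(f_O(x),z,y)$ does not depend on $O$.

Let $\mu(z)$ and $s(z)^2$ be the mean and variance of $f(x)$ given $z$. Given $B\ge1$, call $z$ \emph{good} if $f(z+\cdot)$ is regular on $V^\perp$, with $A=R$, and $s(z)\le B$. Write $\mu_i=\mu(z_i)$ and $s_i=s(z_i)$, and define $\omega_i\in[0,2]$ by
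\[
\omega_i^2=\good(z_i)\;\E_\gamma\big(y_i-\clip(\mu_i+s_i\gamma)\big)^2 .
\]
By Lemma~\ref{lem:gauss}(a), $\E\omega_i^2\le L(f)+o(1)$. Given all the $(z_i,y_i)$, let $G_i(O)$ be independent centered Gaussian processes with the covariance of $O\mapsto f(z_i+Ox^\perp)$. Put
\[
\mathcal W=\E_G\sup_O\sum_i\omega_iG_i(O),\qquad\ww(V,f)=\frac{\E\mathcal W}m .
\]

\begin{proposition}\label{prop:main}
For $\eps>0$ and $R\ge1$ there is $B=B(\eps,R)$ such that the following holds w.h.p.\ for each fixed $K\ge1$. For every $f\in\mathcal F_{K,R}$ with $\hL(f)\le9$, there is a template $(V,f_0)$ with $L(f_0)=L(f)+o(1)$, $\norm{f_0}=\norm f+o(1)$ and
\[
L(f)\le\sqrt{L(f)\hL(f)}+\ww(V,f_0)+\eps .
\]
\end{proposition}

\begin{proof}
We prove the inequality with $7\eps$ in place of $\eps$. All error terms are uniform over templates.

\emph{Step 1: a crude bound.} Consider the supremum of $\E\Delta(f(x),y)-\frac1m\sum_i\Delta(f(x_i),y_i)$ over $\norm f\le RM$. By symmetrization and contraction, its $L^d$ norm is at most $C$ plus $CRM/m$ times the $L^d$ norm of $|\sum_i\pm(x_i,1)|$, with independent random signs. This is at most $CR$. By Markov's inequality, w.h.p.\ every $f$ in the statement satisfies
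\begin{equation}\label{eq:crude}
\E\Delta(f(x),y)\le C_1R
\end{equation}
for an absolute constant $C_1$. From now on we consider only templates that satisfy \eqref{eq:crude}.

\emph{Step 2: there are $e^{o(m)}$ orbits.} An orbit is determined by the following data: an orthonormal basis of $V$ extending a fixed basis of $V_0$, the numbers $a_j$ and $b_j$, the inner products of the $w_j$ with this basis, and the Gram matrix of the $w_j^\perp$. By (A1), this is a list of at most
\[
dn/\Lambda+n(2+\dim V+n)=o(m/\log d)
\]
bounded numbers. For each value of $\dim V$, take a grid of mesh $m^{-40}$ and choose one template from each cell that contains one. This gives a deterministic list of $e^{o(m)}$ templates.

For two templates in the same cell, an orthogonal map within $m^{-30}$ of the identity carries one basis to the other. The square roots of their Gram matrices differ by at most $m^{-19}$, so an orthogonal map of $V^\perp$ then aligns the $w_j^\perp$ to that accuracy. In each listed orbit, fix a finite set $\mathcal T$ of maps $O$ that give an $m^{-6}$-net of the weights. We can take $\log|\mathcal T|=O(nd\log m)=O(m\log d)$.

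Every $f$ under consideration is then within $m^{-5}$, in all parameters, of $(f_0)_O$ for a listed template $(V,f_0)$ and some $O\in\mathcal T$. This replacement changes $\sqrt L$, $\sqrt{\hL}$ and the norm by $o(1)$. Fix a listed template and write $L=L(f_0)\le4$.

\emph{Step 3: good examples carry the loss.} A normalized unit has $\P(|w\cdot x+b|\le2\eta)\le C\eta$. By Markov's inequality, $f_0(z+\cdot)$ is regular except with probability $C\sqrt\eta$. For all $t$ and $y$,
\[
(y-\clip t)^2\le4\cdot\mathbf 1\{|t-y|\le\sqrt B\}+4\Delta(t,y)/\sqrt B .
\]
If $s>B$, then $\P(|\mu+s\gamma-y|\le\sqrt B)\le1/\sqrt B$. By Lemma~\ref{lem:gauss}(a) and \eqref{eq:crude}, the regular $z$ with $s(z)>B$ therefore contribute at most $4(1+C_1R)/\sqrt B+o(1)$ to $L$. Choose $B=B(\eps,R)$ so that $4(1+C_1R)/\sqrt B\le\eps$. Then w.h.p.
\begin{equation}\label{eq:omega}
L-\eps-o(1)\le|\omega|^2/m\le L+o(1).
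\end{equation}

\emph{Step 4: Gordon's inequality.} Condition on the $(z_i,y_i)$ and fix a set $J$ of good examples. In this step all sums are over $J$. Put
\[
Q_J=\min_{O\in\mathcal T}\Big(\sum\Delta(\mu_i+G_i(O),y_i)^2\Big)^{1/2},\qquad
D_i(O,O')=\E\big(G_i(O)-G_i(O')\big)^2\le4B^2,
\]
and $\delta=\log^{-2}d$. Let $\mathcal L$ be the set of $\lambda\in[-2,2]^J$ such that $\lambda_iy_i\ge0$ whenever $|y_i|=1$, and
\begin{equation}\label{eq:dual}
|\lambda|^2\le|\omega_J|^2+\delta m,\qquad
\sum(\lambda_i^2-\omega_i^2)D_i(O,O')\le\delta m\quad\text{for all }O,O'\in\mathcal T .
\end{equation}
Compare the processes
\begin{align*}
X_{O\lambda}&=\sum\lambda_iG_i(O)+\Big(\sum\omega_i^2s_i^2+\delta m/2\Big)^{1/2}\gamma_0,\\
Y_{O\lambda}&=\sum\lambda_is_i\gamma_i+\sum\omega_iG_i(O)+(\delta m/2)^{1/2}\gamma_O .
\end{align*}
Since $\Var G_i(O)=s_i^2$ for every $O$, their covariances agree when $O=O'$. When $O\ne O'$,
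\[
\E X_{O\lambda}X_{O'\lambda'}-\E Y_{O\lambda}Y_{O'\lambda'}
=\frac12\Big[\delta m-\sum(\lambda_i\lambda_i'-\omega_i^2)D_i(O,O')\Big]\ge0,
\]
by \eqref{eq:dual} and $\lambda_i\lambda_i'\le(\lambda_i^2+\lambda_i'^2)/2$. So Gordon's inequality applies. We use it with $t_\lambda=\sum\lambda_i(y_i-\mu_i)$.

For $Y$, take $\lambda_i^*=y_i-\clip(\mu_i+s_i\gamma_i)$. It satisfies the sign condition, and
\[
\E\lambda_i^{*2}=\omega_i^2,\qquad\lambda_i^*(y_i-\mu_i-s_i\gamma_i)\ge\lambda_i^{*2}.
\]
The vector $(D_i(O,O'))_i$ depends only on the $n^2$ numbers $O^\top w_j^\perp\cdot O'^\top w_k^\perp$, and it is $2\norm{f_0}^2$-Lipschitz in them for the supremum norms. So these vectors have a $1/m$-net of size $\exp(O(n^2\log m))=\exp(o(\delta^2m))$. This uses $m\le d^{2-c_0}$. By Hoeffding's inequality and a union bound, w.h.p.\ $\lambda^*\in\mathcal L$ and $|\lambda^*|^2\ge|\omega_J|^2-\delta m$.

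Dropping independent centered terms does not increase an expected supremum. So, by concentration, $\sup_O\sum\omega_iG_i(O)\le\mathcal W+o(m)$ w.h.p. The terms containing $\gamma_0$ and $\gamma_O$ are $o(m)$, since $\delta\log|\mathcal T|=o(m)$. Finally, the sign condition gives $\lambda_i(y_i-t)\le|\lambda_i|\Delta(t,y_i)$ for $\lambda\in\mathcal L$ and all $t$. By Gordon's inequality and Cauchy--Schwarz, w.h.p.
\begin{equation}\label{eq:QJ}
Q_J\,\big(|\omega_J|^2+\delta m\big)^{1/2}\ge|\omega_J|^2-\mathcal W-o(m).
\end{equation}
The estimates are uniform in $J$, so \eqref{eq:QJ} holds for the median of every $Q_J$.

\emph{Step 5: a bounded loss.} Let $\varrho$ be smooth and nondecreasing on $[0,\infty)$, with $\varrho(u)\le u$, $\varrho(u)=u$ on $[0,B']$, and $\varrho$ constant on $[2B',\infty)$. Define
\[
S=\min_{O\in\mathcal T}\frac1m\sum_{i\text{ good}}\varrho\big(\Delta((f_0)_O(x_i),y_i)^2\big).
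\]
Define $S^G$ in the same way, with $\mu_i+G_i(O)$ in place of $(f_0)_O(x_i)$. Lemma~\ref{lem:gauss}(b), applied conditionally on the $(z_i,y_i)$, gives $\E S=\E S^G+o(1)$.

Suppose $S^G\le4$. At the minimizer, at most $4m/B'$ good examples have $\Delta^2>B'$. So $\sqrt{mS^G}\ge Q_J$ for some $J$ that omits at most $4m/B'$ good examples. Choose the constant $B'\ge16/\eps$ so large that there are at most $\exp(\eps^2m/(4B^2))$ such sets $J$.

Each $Q_J$ is a $B$-Lipschitz function of standard Gaussians. It therefore falls $\eps\sqrt m$ below its median with probability at most $\exp(-\eps^2m/(2B^2))$. Also $|\omega_J|^2\ge|\omega|^2-\eps m$. A union bound, together with \eqref{eq:omega} and \eqref{eq:QJ}, shows that w.h.p.
\[
\sqrt{L\,S^G}\ge L-\mathcal W/m-4\eps-o(1).
\]
This holds trivially if $S^G>4$. Taking expectations and using Jensen's inequality,
\[
\sqrt{L\,\E S}\ge L-\ww(V,f_0)-4\eps-o(1).
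\]

\emph{Step 6: union bound.} Changing one example changes $S$ by at most $2B'/m$. By McDiarmid's inequality, $S\ge\E S-\eps^2$ except with probability $e^{-\Omega(m)}$. So w.h.p.\ this holds for all $e^{o(m)}$ listed templates. Since $\hL((f_0)_O)\ge S$ for every $O\in\mathcal T$, the proposition follows.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:bound} and~\ref{thm:narrow}}

We bound the Gaussian width in two ways, through the norm and through the number of units.

\begin{lemma}\label{lem:width}
Fix $K,R,B$. Uniformly over templates $(V,f)$:

(a) $\ww(V,f)\le\ee\sqrt{L(f)}\,\norm f/M+o(1)$.

(b) For $\eps\in(0,1)$ and an absolute constant $C$,
\[
\ww(V,f)\le C\sqrt{K\log(3/\eps)\,\E[s(z)^2\good(z)]}+C\sqrt\eps\,\norm f/M .
\]
\end{lemma}

\begin{proof}
Let $Z_i$ be independent isonormal processes on the square integrable functions of $x^\perp$. We always apply them after subtracting the mean. Put $b_{ij}=w_j\cdot z_i+b_j$. We may take
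\[
\sum_i\omega_iG_i(O)=\sum_ja_jH_j(O^\top w_j^\perp),\qquad
H_j(w)=\sum_i\omega_iZ_i\big([w\cdot x^\perp+b_{ij}]_+\big).
\]

(a) Let $r_j=|w_j^\perp|$. Units with $r_j=0$ contribute nothing. By \eqref{eq:kappa}, for unit vectors $v\in V^\perp$,
\[
H_j(r_jv)=\sum_i\omega_i\,r_j\Phi(b_{ij}/r_j)\,g_i\cdot v+\tilde H_j(v).
\]
Here the $g_i$ are independent standard Gaussian vectors in $V^\perp$, the same for all $j$. The process $\tilde H_j$ is independent of them, and its covariance $\kappa$ has degrees at least two and satisfies $\kappa''\le|\omega|^2r_j^2\kappa_0''$.

We first remove the part of the linear terms that many units share. Fix $\eps\in(0,1)$. Put $p_j=|a_j|/\norm f$ and $\Sigma=\sum_jp_j(w_j-w_j^\perp)(w_j-w_j^\perp)^\top$. Then
\begin{equation}\label{eq:trace}
\tr\Sigma+\sum_jp_jr_j^2\le1 .
\end{equation}
Let $z'$ be the projection of $z$ onto the eigenvectors of $\Sigma$ with eigenvalue above $\eps$. There are at most $1/\eps$ of them. Round $z'$ within their span to a vector $\bar z$ that takes at most $C_\eps$ values and satisfies $\E|z'-\bar z|^2\le\eps$. The quadratic form $(z-z')^\top\Sigma(z-z')$ has mean at most $\tr\Sigma$ and variance at most $2\eps$. Hence $q(z)=(z-\bar z)^\top\Sigma(z-\bar z)$ satisfies
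\begin{equation}\label{eq:q}
\E\,[q(z)-\tr\Sigma]_+\le\eps+\sqrt{2\eps}\le3\sqrt\eps .
\end{equation}

Put $\bar b_{ij}=w_j\cdot\bar z_i+b_j$, and subtract $\sum_i\omega_ir_j\Phi(\bar b_{ij}/r_j)\,g_i\cdot v$ from $H_j(r_jv)$. The total subtracted from $\sum_i\omega_iG_i(O)$ is a sum, over the values $\zeta$ of $\bar z$, of
\[
\Big(\sum_{i:\bar z_i=\zeta}\omega_ig_i\Big)\cdot O^\top\sum_ja_j\Phi\big((w_j\cdot\zeta+b_j)/r_j\big)\,w_j^\perp .
\]
The second vector has length at most $R\sqrt\Lambda$. So the expected supremum of this total is $O(\sqrt{md\Lambda})=o(m)$.

The map $b\mapsto r\Phi(b/r)$ is $(2\pi)^{-1/2}$-Lipschitz. What remains of the linear part of $H_j/\sqrt m$ therefore has variance $\theta_j^2\le4$, with
\[
\sqrt{2\pi}\,\theta_j^2\le\frac1{\sqrt{2\pi}\,m}\sum_i\omega_i^2\big(w_j\cdot(z_i-\bar z_i)\big)^2
\le\frac\ee m\sum_i\omega_i^2\big(w_j\cdot(z_i-\bar z_i)\big)^2 .
\]
Maximize over each unit separately and apply Lemma~\ref{lem:unit}(a) in $V^\perp$. For every $u>0$,
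\[
\frac{\mathcal W}m\le\frac{\ee\norm f}M\bigg[\frac1{2um}\sum_i\omega_i^2\Big(q(z_i)+\sum_jp_jr_j^2\Big)+\frac u2\bigg]+o(1).
\]
By \eqref{eq:trace} and \eqref{eq:q}, each term of the sum over $i$ has expectation at most $L(f)+12\sqrt\eps+o(1)$. Take $u^2=L(f)+12\sqrt\eps$, and then let $\eps\to0$.

(b) Take an $\eps$-net of the unit ball of $V^\perp$ with at most $(3/\eps)^d$ points. Group the maps $O$ according to the net points nearest to $O^\top w_1^\perp,\dots,O^\top w_n^\perp$. Choose one representative from each of the at most $(3/\eps)^{nd}$ groups. The expected maximum of $\sum_i\omega_iG_i(O)$ over the representatives is at most
\[
\Big(2nd\log(3/\eps)\sum_i\omega_i^2s_i^2\Big)^{1/2}.
\]
The increments of $H_j$ have standard deviation at most $2\sqrt m\,|w-w'|$. By Dudley's inequality, the expected supremum of $|H_j(w)-H_j(w')|$ over pairs in the unit ball at distance at most $2\eps$ is at most $C\sqrt{\eps md}$. So passing from $O$ to its representative costs at most $C\norm f\sqrt{\eps md}$. Divide by $m$ and take expectations, using $nd\le2Km$ and $\omega_i^2\le4\cdot\good(z_i)$.
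\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bound}]
Since $L\le4$, we may assume $\norm f\le5M$ and $\hL(f)\le4$. W.h.p.\ the empirical second moment matrix of $(x,1)$ is at most $2I$.

Let $K\ge100$. Following Maurey, sample $n=\lceil KM^2\rceil$ units of $f$ independently with probabilities $|a_j|/\norm f$, and give each the weight $\operatorname{sign}(a_j)\norm f/n$. The expected squared distances to $f$ in the population and empirical $L^2$ norms sum to at most $3\norm f^2/n\le75/K$. So some $f'\in\mathcal F_{K,5}$ with $\norm{f'}=\norm f$ is within $10/\sqrt K$ of $f$ in both norms. In particular $\hL(f')\le9$.

Proposition~\ref{prop:main} and Lemma~\ref{lem:width}(a) give
\[
L(f')\le\sqrt{L(f')}\,\Big(\sqrt{\hL(f')}+\ee\norm f/M\Big)+2\eps .
\]
Hence $\sqrt{L(f')}\le\sqrt{\hL(f')}+\ee\norm f/M+\sqrt{2\eps}$. Returning to $f$ costs at most $20/\sqrt K$. Both $\eps$ and $K$ were arbitrary.
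\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:narrow}]
Let $n=\lceil2KM^2\rceil$. Split each unit into as few copies as possible of weight at most $2RM/n$. This produces at most $KM^2+n/2\le n$ units, so $f\in\mathcal F_{2K,2R}$.

Apply Proposition~\ref{prop:main} with $\eps=\sigma_0^2/4$. The resulting $B$ depends only on $\sigma_0$ and $R$. Since $L(f)\ge\sigma_0^2\ge4\hL(f)$, we get
\[
\ww(V,f_0)\ge L(f)/2-\sigma_0^2/4\ge\sigma_0^2/4 .
\]
Now use Lemma~\ref{lem:width}(b), choosing its parameter so that its second term is at most $\sigma_0^2/8$. This gives $\E[s(z)^2\good(z)]\ge c_1/K$, with $c_1=c_1(\sigma_0,R)>0$.

The function $f^*$ depends only on $z$, and (A3) implies $1-|f^*|\ge\sigma_0^2/2$. For every $z$ we have $|\mu+s\gamma-f^*|\ge s/2$ with probability at least $1/2$. When this happens and $s\le B$,
\[
|\clip(\mu+s\gamma)-f^*|\ge\min(s/2,\sigma_0^2/2)\ge\frac{s\sigma_0^2}{2B}.
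\]
By Lemma~\ref{lem:gauss}(a),
\[
L(f_0)-\sigma^2=\E(\clip f_0-f^*)^2\ge\frac{\sigma_0^4}{8B^2}\,\E[s(z)^2\good(z)]-o(1)\ge\frac{c_1\sigma_0^4}{8B^2K}-o(1).
\]
Finally, $L(f)=L(f_0)+o(1)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:attain}}

We may assume $\sigma\ge e^{-K/100}$. By Maurey's sampling we may also assume that $f^\circ$ has $o(M^2)$ units. Put $\xi_i=y_i-f^*(x_i)\in[-2,2]$. W.h.p.\ $|\xi|/\sqrt m=\sigma+o(1)$, and $f^\circ-f^*$ has empirical $L^2$ norm $o(1)$. Condition on the labels and on the projections of the $x_i$ onto $V_0$. We fit $\xi$ with units whose weights lie in $V_0^\perp$, which has dimension $(1-o(1))d$. The units come in blocks, and each block removes about half of the current residual.

\emph{The blocks.} Let $J=\lfloor K/40\rfloor$. For $0\le j<J$ let $K_j=\max(10,\,0.8^jK/40)$, so that $\sum_jK_j\le3K/8$. Let $n_j$ be even integers with $n_j/M^2\to K_j$. For an orthonormal family $(w_{jl})$ in $V_0^\perp$, define recursively
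\[
\rho_0=\sigma,\qquad
g_j(x)=\frac{M\rho_j}{2\ee\,n_j}\sum_{l=1}^{n_j}(-1)^l[w_{jl}\cdot x]_+,\qquad
\rho_{j+1}^2=\frac{\rho_j^2}4+\E g_j^2 .
\]
The $g_j$ are centered and mutually orthogonal in $L^2$. Their variances do not depend on the family, and for large $d$ we have $\E g_j^2\le M^2\rho_j^2/(8\ee^2n_j)\le\rho_j^2/K_j$. Therefore $\rho_{j+1}\le\rho_j(1/2+1/K_j)\le0.6\rho_j$. Since $\ee\norm{g_j}/M=\rho_j/2$, summing gives, for $k\le J$,
\begin{equation}\label{eq:budget}
\rho_k+\frac\ee M\sum_{j<k}\norm{g_j}\le\sigma+\sum_{j<k}\frac{\rho_j}{K_j}
\le\sigma+\frac{40}K\sum_{j\ge0}0.75^j=\sigma+\frac{160}K .
\end{equation}
We claim that for each $k\le J$, w.h.p.\ some orthonormal family satisfies
\begin{equation}\label{eq:claim}
\Big(\frac1m\sum_i\Big(\xi_i-\sum_{j<k}g_j(x_i)\Big)^2\Big)^{1/2}\le\rho_k+o(1).
\end{equation}

\emph{The claim in the Gaussian model.} Replace the vector $(g(x_i))_i$ by $\mathbf Gg=(Z_i(g))_i$, where the $Z_i$ are independent isonormal processes on centered functions. We choose the blocks one after another. Put $r_j=\xi-\sum_{l<j}\mathbf Gg_l$ and $e_0=\xi/|\xi|$.

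Before stage $j$ we will have revealed the rows $e_l^\top\mathbf G$ and the columns $\mathbf Gg_l$ for $l<j$. These determine orthonormal vectors $e_0,\dots,e_j$ whose span contains $r_j$, and w.h.p.\ $|r_j|=(\rho_j+o(1))\sqrt m$. Each row or column is selected using only what was revealed earlier. So the part of $\mathbf G$ orthogonal to all revealed rows and columns remains standard Gaussian and independent of the past.

Reveal $e_j^\top\mathbf G$. On the orthogonal complement of $g_0,\dots,g_{j-1}$ it is an isonormal process independent of the past. Extend it with auxiliary Gaussians to an isonormal process $Y_j$ on all centered functions. Then $Y_0,\dots,Y_j$ are independent. For each unit vector $\alpha\in\R^{j+1}$, the process
\[
H_\alpha(w)=\sum_{l\le j}\alpha_lY_l\Big([w\cdot x]_+-\tfrac12w\cdot x-\tfrac1{\sqrt{2\pi}}\Big),\qquad|w|=1,
\]
has covariance $\kappa_0$. It is linear in $\alpha$, and $j$ is bounded. By a net argument, w.h.p.\ Lemma~\ref{lem:unit}(b) holds for all $H_\alpha$ simultaneously, with $k_d=\sum_ln_l=o(d)$.

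Let $\alpha$ be the coordinate vector of $r_j/|r_j|$ in the basis $e_0,\dots,e_j$. Using $H_\alpha$ and $H_{-\alpha}$, choose the $w_{jl}$ successively, each orthogonal to all earlier weights, so that $(-1)^lH_\alpha(w_{jl})\ge(\ee-o(1))\sqrt d$. Since $g_j$ is orthogonal to $g_0,\dots,g_{j-1}$, we have $e_l^\top\mathbf Gg_j=Y_l(g_j)$ for all $l\le j$.

The linear part of $g_j$ has $L^2$ norm $O(1)$, so it contributes $O(\sqrt d)=o(\sqrt m)$ to each $Y_l(g_j)$. The vector $(Y_l(g_j))_{l\le j}$ therefore has inner product at least $(\rho_j/2-o(1))\sqrt m$ with $\alpha$. By the upper bound for all unit vectors $\alpha'$, its length is at most $(\rho_j/2+o(1))\sqrt m$. Hence the projection of $\mathbf Gg_j$ onto the span of $e_0,\dots,e_j$ is $r_j/2+o(\sqrt m)$.

Now reveal the rest of $\mathbf Gg_j$. It is a centered Gaussian vector on the orthogonal complement of this span, with variance $\E g_j^2$ per coordinate. Let $e_{j+1}$ be its direction. Then w.h.p.
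\[
|r_{j+1}|^2/m=\rho_j^2/4+\E g_j^2+o(1)=\rho_{j+1}^2+o(1),
\]
which completes the induction.

\emph{Transfer to the data.} The case $k=0$ is clear, so let $k\ge1$. The functions $\sum_{j<k}g_j$ are centered and regular, with a constant $A$ depending on $K$. Restrict the orthonormal family to an $m^{-6}$-net of such families. The net has logarithmic size $O(m\log d)$, and by Dudley's inequality the restriction changes $\min|r_k|$ by $o(\sqrt m)$.

The variable $\min|r_k|^2/m$ is at most its value at one fixed family, which is bounded in $L^2$. So its expectation is at most $\rho_k^2+o(1)$. Lemma~\ref{lem:gauss}(b), with $\ell_i(u)=(\xi_i-u)^2$, gives the same bound for the expected minimum of the square of the left side of \eqref{eq:claim}. The minimum of that left side is an $O(m^{-1/2})$-Lipschitz function of the inputs. Gaussian concentration now gives \eqref{eq:claim}.

\emph{Conclusion.} For each $k\le J$, let $f_k=f^\circ+\sum_{j<k}g_j$, with the family supplied by \eqref{eq:claim}. Its width is at most $(3K/8+o(1))M^2$. Its root mean squared training error is at most some $t_k=\rho_k+o(1)$, and we may take $t_0\ge\sigma$. For large $d$, \eqref{eq:budget} and $\norm{f^\circ}=o(M)$ give
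\[
t_k+\ee\norm{f_k}/M\le\sigma+161/K .
\]
Also $t_J\le0.6^J+o(1)<e^{-K/100}$, because $K\ge200$. So every $t\in[e^{-K/100},\sigma]$ is a convex combination of some $t_k$ and $t_{k+1}$. The same combination of $f_k$ and $f_{k+1}$ has width at most $KM^2$. By convexity of the root mean squared error and of the norm, it has the required properties. \qed

\end{document}
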